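# ON PRIMAL-DUAL PATHS TO CHANNEL CAPACITY

Claude

*Autonomous unpublished manuscript*

**Summary—** Eisenberg proposed a primal-dual method for the capacity of a discrete memoryless channel. It is finite for two outputs, and he asked whether a modified form is finite in general. We give a channel with two inputs and three outputs on which the method cycles. We then consider all modifications which move continuously, keep the constraints of his linear program satisfied, and never let the unmatched output probabilities exceed the starting distribution. For $m\ge2$ inputs and $n\ge 2m-1$ outputs, there are a channel and a starting distribution for which every such path changes its set of active inputs at least $\lfloor (n-m)/(m-1)\rfloor^{m-1}$ times. For fixed $m$, some such path always makes $O(n^{m-1})$ changes, so the exponent is exact. For fixed $m\ge3$, the same order is found for the worst-case number of times an input enters or leaves the active set at capacity as noise is added to a channel.

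---

Let $P=[p_{ij}]$ be an $m\times n$ stochastic matrix with rows $p_1,\dots,p_m$ and no zero column. Logarithms are natural. For a positive probability vector $x=(x_1,\dots,x_n)$ write

$$D_i(x)=\sum_j p_{ij}\log\frac{p_{ij}}{x_j},\qquad I(x)=\Big\{i \;\Big|\; D_i(x)=\max_l D_l(x)\Big\}. \tag{1}$$

The inputs in $I(x)$ will be called *active*. Eisenberg (Ref. 6, Theorems 1 and 2) showed that an input distribution $y$ achieves capacity exactly when $yP$ is positive and $y$ vanishes off $I(yP)$. He also showed that all such $y$ give the same output distribution.

His algorithm starts from an arbitrary positive probability vector $x$. It maximizes $\mu=\sum_i y_i$ subject to

$$y\ge0,\qquad yP\le x,\qquad y_i=0 \ \text{ for } i\notin I(x). \tag{2}$$

If $\mu=1$, capacity has been reached. Otherwise let $J$ be the set of columns in which $yP\le x$ is tight. The $x_j$ with $j\notin J$ are multiplied by a factor $\lambda$, which is lowered from 1 until another column becomes tight or an inactive input catches up with an active one. Then $x$ is normalized and the step is repeated. This terminates when $n=2$, and Ref. 6 leaves open whether some modification does so for every $n$.

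A modification is needed already for $n=3$. Take

$$P=\frac1{15}\begin{bmatrix}8&6&1\\2&4&9\end{bmatrix},\qquad x=\Big(\frac13,\frac13,\frac13\Big).$$

Here $D_1-D_2=\frac1{15}\log(2^{20}/3^{12})>0$. Thus $I=\{1\}$, $y=(5/8,0)$ and $J=\{1\}$. The second column would become tight at $\lambda=3/4$, but input 2 catches up earlier, at $\lambda=(729/1024)^{1/3}$. The new point is

$$x'=c\,(1,\lambda,\lambda),\qquad c=(1+2\lambda)^{-1},\qquad I(x')=\{1,2\}.$$

Four times the second column constraint, added to the third, gives $y_1+y_2\le3c\lambda<1$. Equality holds only for $y_1=y_2=3c\lambda/2$, and then $yP=c\lambda(1,1,1)$. Hence $J=\{2,3\}$. No input is inactive, so the next step multiplies $x_1'$ by $\lambda$ and restores the uniform distribution. The algorithm alternates forever between two points, neither of them optimal.

The example shows what has to be repaired. Call $z=x-yP$ the *deficit*. A step increases no component of the deficit, provided $y$ is divided by the same normalizing constant $Z$ as $x$. Indeed, $\lambda\le Z\le1$, so for $j\notin J$

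$$0\le \frac{\lambda x_j-(yP)_j}{Z}\le x_j-(yP)_j .$$

What a step may destroy is the last condition in (2). In the second step above, input 2 ceases to be active while $y_2>0$. We therefore consider paths which preserve that condition and keep the deficit under control.

A *run* from a positive probability vector $x^0$ is a continuous path $(x(\tau),y(\tau))$, $0\le\tau\le1$, with the following properties:

(a) $x(\tau)$ is a positive probability vector, and (2) holds for every $\tau$.

(b) $x(\tau)-y(\tau)P\le x^0$ for every $\tau$.

(c) The path begins at $(x^0,0)$ and ends with $\sum_i y_i=1$.

Condition (b) holds whenever the deficit never increases. A jump from one admissible $y$ to another at a fixed $x$ can be filled in by a line segment. No rule for choosing the direction of motion is assumed, and the path may be chosen with full knowledge of the answer.

The number of *switches* of input $i$ along a path is the supremum of those $N$ for which $i$ is alternately active and inactive at some points $\tau_0<\dots<\tau_N$. The number of switches of the path is the sum of these numbers over $i$. Put

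$$d=\Big\lfloor\frac{n-m}{m-1}\Big\rfloor . \tag{3}$$

**Theorem 1:** Let $m\ge2$ and $n\ge2m-1$. There are an $m\times n$ channel, with positive entries and linearly independent rows, and a positive probability vector $x^0$, such that input $m$ switches at least $d^{\,m-1}$ times on every run from $x^0$.

**Theorem 2:** For every $m\times n$ channel with $m\ge2$, and every positive probability vector $x^0$, there is a run from $x^0$ with at most $K(m)\,n^{m-1}$ switches, where $K(m)=\exp O(m^2\log m)$. On this run $\mu$ is nondecreasing and the deficit equals $(1-\mu)x^0$.

Both theorems are proved in the appendix. Together they show that, for fixed $m$, the best run has order exactly $n^{m-1}$ switches in the worst case. With ten inputs and one hundred outputs, every run may be forced to make $10^9$ switches, although there are only 1024 sets of inputs. Taking $m=1+\lfloor(n-1)/5\rfloor$, with $n\ge6$, gives the exponential bound $4^{\lfloor(n-1)/5\rfloor}$.

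**Corollary 1:** For the channel and starting point of Theorem 1, suppose a run consists of steps in each of which $(\log x_1,\dots,\log x_n)$ traverses a line segment, apart from normalization. Then the run has at least $\frac12d^{\,m-1}$ steps.

To see this, note that along such a segment every difference $D_i-D_l$ is affine. The set on which input $m$ is active is therefore an interval, and a step accounts for at most two of its switches. Steps of Eisenberg's form, with any choice of $J$ and $\lambda$, are of this kind.

These results have three limits of scope. First, some condition such as (b) is necessary, since otherwise one could keep $y=0$ and move $x$ directly to the answer. Second, the starting point in Theorem 1 is chosen together with the channel and is far from uniform. Third, Theorem 2 counts changes of the active set. It does not say that the arcs between them can be followed in finitely many arithmetic operations.

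The same order of growth appears in a question which involves no algorithm. Suppose that, with probability $t$, the output of a channel is replaced by an independent sample from a fixed distribution $\rho$. The rows become

$$p_i(t)=(1-t)p_i+t\rho, \tag{4}$$

and the channel is steadily degraded as $t$ grows. Let $I(t)$ be the active set of this channel at its optimal output distribution.

**Theorem 3:** (i) Let $m\ge3$ and $n\ge2m-1$. There are an $m\times n$ channel $P$ and a distribution $\rho$ such that (4) has a unique optimal input $y(t)$ for $0<t<1$, and such that, at $d^{\,m-1}+1$ increasing values of $t$, alternately $y_m(t)>1/4$ and $m\notin I(t)$.

(ii) Along any segment $(1-t)P^0+tP^1$, $0<t<1$, of $m\times n$ channels with $m\ge2$, the active set at capacity has at most $K(m)\,n^{m-1}$ switches.

Exponentially long paths are familiar in linear programming (Refs. 10 and 13) and in parametric quadratic programming (Refs. 7 and 11). The idea of nesting oscillations at successively smaller scales goes back to Klee and Minty (Ref. 10). Those examples concern a specified path on which no pattern of active constraints recurs, so their length cannot exceed the number of patterns. Theorem 1 concerns every run, and its bound can be far larger than that number. A lower bound for all pivot rules is given in Ref. 2, for the different problem of maximizing a convex quadratic function.

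For capacity itself, procedures which search among sets of inputs are given in Refs. 8 and 14. Changes of optimal support are studied in Ref. 3 for the Gaussian channel and in Ref. 1 for rate-distortion problems. We know of no earlier determination of the number of such changes for finite channels. Our upper bounds use Khovanskii's form of Rolle's theorem (Ref. 9). The closest counting results are those of Bihan, Rojas and Sottile (Refs. 4 and 5), who found the order $n^k$ for $k$ linear equations in the logarithms of $n$ affine forms in $k$ variables. In Theorem 3 the coefficients of the logarithms also vary. In the lower bounds, the coefficients, the forms and the constant terms must all come from one stochastic matrix.

The dependence on $m$ is not settled. In particular, we do not know whether the number of switches can grow faster than exponentially when $m=n$.

## APPENDIX

We begin with the construction common to Theorems 1 and 3(i). The integers $m,n$ are fixed, and $\epsilon>0$ is small. All symbols $O$ and $o$ refer to $\epsilon\to0$ and are uniform over the paths considered.

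By (3), $d\ge1$ and $n\ge(m-1)(d+1)+1$. Label one output $0$. For $k=1,\dots,m-1$, let *block $k$* consist of outputs $(k,1),\dots,(k,d+1)$. Any remaining outputs have probability $\epsilon$ in every row. Put

$$A_k=[\,0.45\cdot4^{1-k},\ 0.55\cdot4^{1-k}\,],\qquad\text{so that}\qquad \sum_{k\ge1}\max A_k<\frac34 . \tag{5}$$

For $2\le k\le m-1$, choose points $a_{k1}<\dots<a_{k,d+1}$ in $A_{k-1}$. Then choose numbers $v_{kj}$, independent of $\epsilon$, such that

$$\psi_k(a)=-\sum_{j=1}^{d+1}v_{kj}\log(1+ja)\qquad\text{satisfies}\qquad\psi_k(a_{kh})=(-1)^h,\quad h=1,\dots,d+1. \tag{6}$$

This linear system is nonsingular. For if $\sum_jv_j\log(1+ja)$ vanishes at $d+1$ positive points, then, since it also vanishes at $0$, its derivative $\sum_j jv_j/(1+ja)$ has $d+1$ zeros. The numerator of this rational function has degree at most $d$, and its poles are distinct, so every $v_j$ is zero.

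On the blocks $k\ge2$ define

$$p_{i,(k,j)}=\epsilon^{2k-1}\cdot\begin{cases}1+j,& i=k-1,\\ 1+\epsilon v_{kj},& i=k,\\ 1,&\text{otherwise.}\end{cases} \tag{7}$$

Block 1 will be specified separately for the two theorems. In both cases its entries are $O(\epsilon)$, rows $2,\dots,m$ agree on it, and row 1 differs from them. The entry $p_{i0}=1-O(\epsilon)$ completes the row sum.

The vector $p_k-p_m$ vanishes on the blocks before $k$ but not on block $k$. These $m-1$ vectors are therefore independent. Since the rows have sum 1, the rows are independent too.

We shall use the identity

$$D_k(x)-D_l(x)=\sum_j\int_{p_{lj}}^{p_{kj}}\log\frac{\mu s}{x_j}\,ds . \tag{8}$$

It holds for every $\mu>0$, because the two rows have equal sums.

**Lemma 1:** Let $m\ge3$. Consider a continuous path of input distributions $u$. Suppose that to each point of the path there correspond a positive probability vector $x$ and a number $\mu>0$ such that $u$ vanishes off $I(x)$ and

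$$x_j=(1+o(1))\,\mu\,(uP)_j\qquad\text{on output $0$ and on blocks } 2,\dots,m-1. \tag{9}$$

Suppose also that, at $d+1$ successive points, $u_1$ is alternately below $0.45$ and above $0.55$. Then, for small $\epsilon$, there are $d^{\,m-1}+1$ successive points at which alternately $u_m>1/4$ and $m\notin I(x)$.

The same is true if $I(x)$ is computed from the rows (4), where $t=o(1)$ may vary along the path and $\rho$ is supported on block 1.

**Proof:** Let $2\le k<l\le m$, and apply (8). Rows $k$ and $l$ can differ only on output $0$ and on blocks $k,\dots,m-1$.

On output $0$, the interval of integration has length $O(\epsilon^{2k})$ and the integrand is $o(1)$. On a block after $k$, the length is $O(\epsilon^{2k+1})$ and the integrand is $O(1)$. On output $(k,j)$, the signed length is $\epsilon^{2k}v_{kj}$, and by (7) and (9) the integrand is $-\log(1+ju_{k-1})+o(1)$. Hence

$$D_k-D_l=\epsilon^{2k}\big[\psi_k(u_{k-1})+o(1)\big]. \tag{10}$$

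With the rows (4), the lengths are multiplied by $1-t$ and the integrands change by $o(1)$, so (10) is unaffected.

Call a closed parameter interval a *$k$-crossing* if $u_i\le\max A_i$ throughout it for all $i<k$, while $u_k$ is below $A_k$ at one end and above $A_k$ at the other. By hypothesis there are $d$ 1-crossings with disjoint interiors.

Take a $k$-crossing with $k\le m-2$. Starting from the end where $u_k$ is small, mark the first points at which $u_k$ equals $a_{k+1,1},\dots,a_{k+1,d+1}$. These occur in the order listed, and $u_k\le\max A_k$ between them. By (6) and (10), the following two cases alternate at the marked points.

*Case 1.* $D_{k+1}<D_l$ for every $l>k+1$. Then input $k+1$ is inactive, and $u_{k+1}=0$.

*Case 2.* $D_{k+1}>D_l$ for every $l>k+1$. Then all inputs after $k+1$ are inactive, and (5) gives

$$u_{k+1}=1-\sum_{i\le k}u_i>\frac14>\max A_{k+1}.$$

Thus every $k$-crossing contains $d$ $(k+1)$-crossings with disjoint interiors. Repeating this up to $k=m-2$ gives $d^{\,m-1}$ intervals with disjoint interiors, each having one end in Case 1 and the other in Case 2.

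At this last stage, Case 2 gives $m\notin I(x)$, and Case 1 gives $u_m=1-\sum_{i\le m-2}u_i>1/4$. The required alternating sequence can be selected from the ends of these intervals. ∎

**Proof of Theorem 1:** Determine $v_{11},\dots,v_{1,d+1}$ from the triangular system

$$\sum_{j\le h}\big(3(h-j)+2\big)v_{1j}=(-1)^h,\qquad h=1,\dots,d+1. \tag{11}$$

On output $(1,j)$, give row 1 the entry $\epsilon(1+\epsilon v_{1j})$ and every other row the entry $\epsilon$. For small $\epsilon$, all entries of $P$ are positive.

Set $x^0_{(1,j)}=\epsilon^{3(j-1)}$ for $j\ge2$, and $x^0_j=\epsilon^{3d+2m}$ on every output outside block 1. The entry $x^0_{(1,1)}=1-o(1)$ makes the sum equal to 1.

Consider any run from $x^0$. Put $\mu=\sum_iy_i$ and $z=x-yP$, and let $u=y/\mu$ where $\mu>0$. We have

$$x-x^0=yP-(x^0-z).$$

Both $yP$ and $x^0-z$ are nonnegative and have sum $\mu$. Therefore

$$|x_j-x^0_j|\le\mu,\qquad 0\le x_j-\mu(uP)_j\le x_j^0 . \tag{12}$$

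For $h=1,\dots,d+1$, let $\tau_h$ be the last time at which $\mu=\epsilon^{3h-2}$. Then $\tau_{d+1}<\dots<\tau_1$, and $\mu\ge\epsilon^{3d+1}$ from $\tau_{d+1}$ onward. On this part of the run $u$ is continuous. Also, $\mu(uP)_j\ge\frac12\epsilon^{3d+2m-2}$ for every $j$, so the second part of (12) gives (9).

We now evaluate $x$ on block 1 at time $\tau_h$. If $j\le h$, then $\mu=o(x^0_{(1,j)})$. If $j>h$, then $x^0_{(1,j)}\le\epsilon^{3h}=o(\mu\epsilon)$. The two parts of (12) give, respectively,

$$x_{(1,j)}=(1+o(1))\cdot\begin{cases}\epsilon^{3(j-1)},&j\le h,\\ \mu\epsilon,&j>h.\end{cases}$$

These values are the same for all runs, up to the factor $1+o(1)$.

Apply (8) to row 1 and any row $l>1$. Output $0$ contributes $o(\epsilon^2)$, and the blocks after the first contribute $O(\epsilon^3)$. On output $(1,j)$ the signed length is $\epsilon^2v_{1j}$. The integrand there is $(3(h-j)+2)\log\epsilon+o(1)$ for $j\le h$, and $o(1)$ for $j>h$. By (11),

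$$D_1-D_l=\epsilon^2\big[(-1)^h\log\epsilon+o(1)\big]\qquad\text{at }\tau_h .$$

So at these $d+1$ times, input 1 is alternately inactive and the only active input. For $m=2$ this proves the theorem. For $m\ge3$ it shows that $u_1$ is alternately $0$ and $1$, and Lemma 1 applies. Since $u_m>0$ implies $m\in I(x)$, input $m$ switches at least $d^{\,m-1}$ times.

The estimates used only (12), so a single choice of $\epsilon$ serves for all runs. ∎

**Proof of Theorem 3(i):** This time, for odd $j$, give output $(1,j)$ the probability $\epsilon4^{-j}$ in row 1 and $0$ in the other rows. For even $j$, give it probability $0$ in row 1 and $\epsilon4^{-j}$ in the other rows.

Put $M=\log(1/\epsilon)$. Let $\rho$ be supported on block 1, with $\rho_{(1,j)}$ proportional to $M^{-2(j-1)}$, and set

$$t_h=\epsilon M^{2h-1},\qquad h=0,\dots,d.$$

All $t_h$ tend to zero. The ratio $t_h\rho_{(1,j)}/\epsilon$ tends to infinity for $j\le h$ and to zero for $j>h$.

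For $t<1$ the rows (4) are independent, since their differences are those of $P$ multiplied by $1-t$. The optimal output is unique, so the optimal input $y(t)$ is unique, and by compactness it is continuous in $t$. For $t\le t_d$, condition (9) holds with $u=y(t)$, $\mu=1$, and $x$ the optimal output. It remains to show that $y_1(t_h)$ alternates.

A column with entries $b_i$ and mean $\bar b=\sum_iy_ib_i$ contributes $\sum_iy_ib_i\log(b_i/\bar b)$ to the mutual information. This expression is continuous in $(y,b)$ and homogeneous of degree one in $b$. It lies between $0$ and $\sum_iy_i(b_i-\bar b)^2/\bar b$.

At $t=t_h$, the last bound is $o(\epsilon)$ for every column except the $(1,j)$ with $j>h$. Each of those columns, divided by $\epsilon$, converges to $4^{-j}$ times the indicator of $\{1\}$ or of $\{2,\dots,m\}$. Hence the mutual information divided by $\epsilon$ converges, uniformly in $y$, to

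$$f(y_1)=-\alpha y_1\log y_1-\beta(1-y_1)\log(1-y_1).$$

Here $\alpha$ and $\beta$ are the sums of $4^{-j}$ over the odd and the even $j$, respectively, with $h<j\le d+1$.

The function $f$ is strictly concave, so $y_1(t_h)$ converges to its maximizer. If $h$ is even, then $\alpha>0$ and $\alpha\ge4\beta$, and

$$f'(0.45)=-\alpha(1+\log0.45)+\beta(1+\log0.55)\le-\frac\alpha5+\frac\beta2<0 .$$

Thus $y_1(t_h)<0.45$ for small $\epsilon$. If $h$ is odd, then $\beta>0$ and $\beta\ge4\alpha$, and by symmetry $y_1(t_h)>0.55$. Lemma 1 completes the proof. ∎

For the upper bounds we need to count solutions of certain equations. The argument is Khovanskii's (Ref. 9). We keep two degrees separate in order to obtain the exact power of $n$. A solution is called *nonsingular* if the Jacobian determinant does not vanish there.

**Lemma 2:** Let $U\subset R^k$ be bounded and open. Let $\Pi$ be a polynomial of degree at most $\Delta$ which is positive on $U$ and zero on its boundary. Let $\Lambda_1,\dots,\Lambda_g$ be smooth functions on $U$ such that each $\Pi\,\partial\Lambda_a/\partial w_i$ is a polynomial of degree at most $\Delta$.

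Consider $k+s$ equations in $(w,\xi)\in U\times R^s$. Suppose each is polynomial in $w,\xi,\Lambda_1(w),\dots,\Lambda_g(w)$, with degree at most $\nu\Delta$ in $w$ and at most $\nu$ in $(\xi,\Lambda)$, where $\nu\ge2$. Put $L=k+s+g$. Then the number of nonsingular solutions is at most

$$2^{g+L}\big[(2L)^g\nu\big]^L\Delta^k. \tag{13}$$

**Proof:** We use induction on $g$, with $k$ and $L$ fixed. For $g=0$, the two-homogeneous Bézout theorem (Ref. 12) bounds the number of nonsingular solutions by $\binom{k+s}{k}(\nu\Delta)^k\nu^s$. This is at most (13).

Let $g\ge1$, and mark any $N$ nonsingular solutions. Replace $\Lambda_g$ in the equations by a new variable $\xi_{s+1}$. Write the resulting equations as $Q=0$, and put $G=\xi_{s+1}-\Lambda_g(w)$. The marked solutions become nonsingular zeros of $(Q,G)$.

By Sard's theorem and the inverse function theorem, we may add small constants to $Q$ so that $0$ is a regular value of $Q$ and the $N$ marked zeros persist. Then $\Gamma=\{Q=0\}$ is a smooth curve, closed in $U\times R^{s+1}$. Let $N_1$ be the number of arcs of $\Gamma$ between consecutive marked points; a closed loop with a single marked point counts as one arc. Let $N_2$ be the number of noncompact components containing a marked point. Then $N=N_1+N_2$.

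To bound $N_1$, let $W$ be $\Pi^k$ times the Jacobian determinant of $(Q,G)$. Along a component of $\Gamma$, the function $W$ is the derivative of $G$ times a continuous factor which does not vanish. On each of the $N_1$ arcs, $G$ is nonconstant and vanishes at both ends, so $W$ takes both signs in the interior. Choose a regular value $\eta$ of $W|_\Gamma$ sufficiently near zero. The system $Q=0$, $W=\eta$ then has at least $N_1$ nonsingular solutions.

To bound $N_2$, put $V=\Pi(w)/(1+|\xi|^2)$. For $\gamma>0$, the set $\{V\ge\gamma\}$ is a compact subset of $U\times R^{s+1}$. Hence $V$ takes all sufficiently small positive values on each of the $N_2$ components. Choose a small positive regular value $\gamma$ of $V|_\Gamma$. The system $Q=0$, $\Pi=\gamma(1+|\xi|^2)$ then has at least $N_2$ nonsingular solutions.

Neither system involves $\Lambda_g$. The Jacobian matrix defining $W$ has order $k+s+1\le L$. After its first $k$ columns are multiplied by $\Pi$, its entries have degree at most $(\nu+1)\Delta$ in $w$ and at most $\nu$ in $(\xi,\Lambda_1,\dots,\Lambda_{g-1})$. Both systems therefore satisfy the hypotheses with $s+1$, $g-1$, $2L\nu$ in place of $s$, $g$, $\nu$. By induction, each of $N_1$ and $N_2$ is at most half of (13). ∎

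We also need a slight extension of the optimality conditions of Ref. 6.

**Lemma 3:** Let $z\ge0$, $\mu=1-\sum_jz_j>0$ and $c\in R^m$. Maximize, over input distributions $u$,

$$\mu\sum_iu_i\Big(c_i+\sum_jp_{ij}\log p_{ij}\Big)-\sum_jx_j\log x_j,\qquad\text{where } x=\mu\,uP+z. \tag{14}$$

All maximizers give the same $x$. This $x$ is positive and depends continuously on $(P,z,c)$. At a maximizer, $u_i>0$ only if $D_i(x)+c_i=\max_l\,[D_l(x)+c_l]$.

**Proof:** Strict concavity of entropy gives the uniqueness of $x$, and uniqueness together with compactness gives continuity. If $x_j=0$, then moving $u$ toward an input with $p_{ij}>0$ increases (14) at an infinite rate. So $x$ is positive. The derivative of (14) with respect to $u_i$ is then $\mu[D_i(x)+c_i-1]$, which gives the last assertion. ∎

**Proof of Theorems 2 and 3(ii):** We apply Lemma 3 to a family depending on $t\in(0,1)$. For Theorem 2, keep $P$ fixed and take $z=(1-t)x^0$, so that $\mu=t$. For Theorem 3(ii), take $P=(1-t)P^0+tP^1$ and $z=0$. In both cases $x_j$ is a polynomial of degree at most two in $(t,u)$, and the positions of the zero entries of $P$ and $z$ do not depend on $t$.

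Fix an input $i$. At the optimal $x$ of (14), put

$$g_i(t,c)=\max_l\,[D_l+c_l]-[D_i+c_i].$$

This function is continuous and nonnegative. For $c=0$ it vanishes exactly when $i$ is active.

Suppose that $g_i(t,0)$ is alternately zero and positive at $N+1$ points. Choose $\gamma>0$ smaller than all the positive values. For every sufficiently small $c$, the equation $g_i(t,c)=\gamma$ then has at least $N$ roots $t$.

At each root choose a maximizer $u$, and let $S$ be its support. By Lemma 3, $i\notin S$ and

$$D_l-D_i=\gamma+c_i-c_l\qquad\text{for all } l\in S. \tag{15}$$

With $k=|S|\le m-1$, these are $k$ equations on the $k$-dimensional set $U$ which is the product of $(0,1)$ and the open simplex on $S$. Each $x_j$ is positive at one point of $U$, and hence on all of $U$.

The right side of (15) is an affine function of $c$ which maps onto $R^k$. By Sard's theorem we may therefore choose a small $c$ such that, for every $S$ with $x>0$ on $U$, all solutions of (15) are nonsingular.

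The entries of $P$ are affine in $t$. So each left side in (15) has the form $\Lambda_l+t\Lambda_l'$, where $\Lambda_l$ and $\Lambda_l'$ are linear combinations, with constant coefficients, of the $\log x_j$ and the logarithms of the nonzero entries $p_{hj}(t)$.

Let $\Pi$ be the product of $t$, $1-t$, the $u_l$ with $l\in S$, all the $x_j$, and all the nonzero entries of $P$. Its degree is at most $m+1+2n+mn\le4mn$. Lemma 2 applies with $s=0$, $g=2k$, $\nu=2$ and $\Delta=4mn$. Thus (15) has at most

$$2^{5k}\big[2(6k)^{2k}\big]^{3k}(4mn)^k$$

solutions. Summing over the fewer than $2^m$ sets $S$ bounds $N$. Summing over $i$ then bounds the number of switches on $0<t<1$ by $\exp O(m^2\log m)\cdot n^{m-1}$. This proves Theorem 3(ii).

For Theorem 2, it remains to turn the family with $c=0$ into a run. The vector $x(t)$ is positive and continuous on $[0,1]$, with $x(0)=x^0$. The two endpoints add at most $2m$ switches. Since the number of switches is finite, $[0,1]$ is cut into finitely many intervals, in the interior of each of which the active set is a fixed set $I$.

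On such an interval, let $y(t)$ be the solution of least Euclidean norm of

$$yP=x(t)-(1-t)x^0,\qquad y\ge0,\qquad y_i=0\ \text{ for } i\notin I.$$

A solution exists by Lemma 3. The point of least norm in a polyhedron depends continuously on the right-hand side, over the closed set of right-hand sides for which the polyhedron is nonempty. So $y(t)$ is continuous up to the ends of the interval. By continuity, the inputs in $I$ are still active at those ends.

At each division point, hold $x$ fixed and join the two one-sided values of $y$ by a segment. The resulting path satisfies (2), has $\sum_iy_i=t$, and has deficit $(1-t)x^0$. It begins at $(x^0,0)$ and ends with $\sum_iy_i=1$. It is therefore a run with the required number of switches. ∎
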